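# Conjugate Descent with Armijo Backtracking Can Fail from Most Starting Points on Convex Quadratics: Limits of a Conjugate Gradient Method for Uncertain Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumar, Mahato and Ghosh proposed a nonlinear conjugate gradient method with Armijo backtracking for uncertain multiobjective optimization problems (UMOPs), and asserted that all its accumulation points are critical. We show that, with their conjugate descent parameter, this can fail for most starting points. For every Armijo constant $\beta\le 1/50$ and every dimension $n\ge3$, we give an open set of strongly convex quadratics, with condition numbers arbitrarily close to one, on which the iterates converge to a noncritical point. This happens from almost every starting point in a cone that can be made to contain any proportion less than one of all directions. Every search direction satisfies the sufficient descent condition, and the examples embed in problems with any numbers of objectives and scenarios. In the positive direction, assume convex scenarios with Lipschitz gradients, a bounded level set and sufficient descent. We prove that the assertion then holds for all nonnegative parameters up to the full Fletcher–Reeves value, and that this bound cannot be multiplied by any constant greater than one.

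**2020 Math Subject Classifications:** 90C25; 90C29; 90C30; 65K05

## 1 Introduction

Decisions in applications are often judged by several criteria whose data are not known exactly. Robust optimization guards against the worst realization of the data (Ben-Tal et al., 2009). For a UMOP, Ehrgott et al. (2014) studied the counterpart in which each objective is replaced by its largest value over the scenarios.

Descent methods treat multiobjective problems without prescribed weights. Fliege and Svaiter (2000) gave the steepest descent method, and Lucambio Pérez and Prudente (2018) gave conjugate gradient methods with Wolfe line searches. Kumar et al. (2025) adapted five classical conjugate gradient parameters to the robust counterpart, and chose the step by halving until an Armijo test holds. Wolfe-type methods for the same counterpart are developed in arXiv:2612.08675.

Kumar et al. admit the parameter of Fletcher and Reeves (1964), denoted FR, with a factor $\mu<1$ (their Theorem 4.3). They also admit the full conjugate descent (CD) parameter of Fletcher (1987) (their Theorem 4.4). Their Theorem 4.8 asserts that every accumulation point is critical. Its proof is carried out for steepest descent directions, and the general case is said to be analogous. We ask how large the parameter may really be.

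For scalar problems and suitable strong Wolfe steps, Al-Baali (1985) proved convergence of FR. Gilbert and Nocedal (1992) extended this to parameters bounded in modulus by FR, and showed that the bound cannot be multiplied by an arbitrary constant. Lucambio Pérez and Prudente (2026) recently reached the full FR value for deterministic vector problems, under Wolfe steps and sufficient descent. On the negative side, Powell (1977) observed that FR can preserve a bad angle between the direction and the negative gradient on a quadratic. The closest work to ours is that of Dai and Yuan (1996). They showed that CD can fail when steps may overshoot, because the directions then grow exponentially.

We use the same growth mechanism. In their example, however, the steps are selected from those that the line search conditions allow. Backtracking leaves no such choice, and it can undershoot as well as overshoot. To the best of our knowledge, it was not known whether failure can be the typical outcome of this fully specified algorithm. We prove the following.

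- For $\beta\le1/50$ and $n\ge 3$, CD fails from almost every point of a large cone, for an open set of Hessians near certain multiples of the identity (Theorem 4.2, the main result).
- For convex scenarios with Lipschitz gradients and a bounded level set, sufficient descent gives convergence up to the full FR value (Theorem 3.1).
- For every $\beta\in(0,1)$, no larger multiple of FR is safe (Theorem 4.1).

Section 2 collects the basic concepts. Section 3 states the algorithm and proves the convergence theorem. Section 4 contains the two failure theorems, and Section 5 transfers them to several objectives and scenarios. Section 6 concludes.

## 2 General concepts in uncertain multiobjective optimization

Write $\langle m\rangle=\{1,\dots,m\}$. Let $U=\{\omega_1,\dots,\omega_p\}$ be the set of scenarios, and let $h_{ij}=h_j(\cdot,\omega_i):\mathbb R^n\to\mathbb R$ be convex and continuously differentiable for $i\in\langle p\rangle$, $j\in\langle m\rangle$. The objective-wise worst-case counterpart is
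$$OWC:\qquad \min_{x\in\mathbb R^n}\ (F_1(x),\dots,F_m(x)),\qquad F_j=\max_{i\in\langle p\rangle}h_{ij}.$$
Following Kumar et al. (2025), put
$$F_j^*(x,v)=\max_{i}\{h_{ij}(x)+\nabla h_{ij}(x)^Tv\}-F_j(x),\qquad h(x,v)=\max_jF_j^*(x,v),$$
$$s(x)=\operatorname*{argmin}_v\ \{h(x,v)+\tfrac12\|v\|^2\}.$$
The functions $F_j^*$ and $h$ are convex in $v$ and vanish at $v=0$. By the optimality condition, $-s(x)$ is a convex combination of the gradients $\nabla h_{ij}(x)$.

**Definition 2.1.** A point $x$ is *critical* if $h(x,v)\ge0$ for all $v$, or equivalently if $s(x)=0$. It is *weakly efficient* if no $y$ satisfies $F_j(y)<F_j(x)$ for all $j$.

The two notions coincide here. If $h(x,v)<0$, then short steps along $v$ decrease every $F_j$. Conversely, convexity gives
$$h(x,y-x)\le\max_j\{F_j(y)-F_j(x)\}.\tag{2.1}$$

## 3 Nonlinear conjugate gradient method for $OWC$

**Algorithm 3.1** (Kumar et al., 2025, with zero stopping tolerance).

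*Step 1.* Take $\beta\in(0,1)$ and $x^0\in\mathbb R^n$, and put $k=0$.

*Step 2.* Compute $s^k=s(x^k)$. Stop if $s^k=0$.

*Step 3.* Put $v^0=s^0$, and $v^k=s^k+\gamma_kv^{k-1}$ for $k\ge1$.

*Step 4.* Let $\alpha_k$ be the first $\alpha$ among $\frac12,\frac14,\dots$ such that
$$F_j(x^k+\alpha v^k)\le F_j(x^k)+\alpha\beta F_j^*(x^k,v^k)\quad\text{for all }j.$$

*Step 5.* Put $x^{k+1}=x^k+\alpha_kv^k$, increase $k$ by one, and return to Step 2.

Our results also hold if $h$ replaces $F_j^*$ in Step 4. Put
$$r_k=h(x^k,v^k)/h(x^k,s^k).$$
The *sufficient descent condition* is $r_k\ge b$ for all $k$, with a constant $b>0$. The two parameters of interest are the following.

**Fletcher–Reeves:** $\gamma_k^{FR}=h(x^k,s^k)/h(x^{k-1},s^{k-1})$.

**Conjugate descent:** $\gamma_k^{CD}=h(x^k,s^k)/h(x^{k-1},v^{k-1})=\gamma_k^{FR}/r_{k-1}$.

The next proof borrows from Lucambio Pérez and Prudente (2026) the idea of bounding a cross term by the decrease in function values. The additional difficulty is that individual scenario values need not decrease.

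**Theorem 3.1.** *Let every $h_{ij}$ be convex with $L$-Lipschitz gradient, and let $\mathcal L=\{x:F_j(x)\le F_j(x^0)\text{ for all }j\}$ be bounded. If an infinite run of Algorithm 3.1 satisfies sufficient descent and $0\le\gamma_k\le\gamma_k^{FR}$, then all its accumulation points are critical.*

*Proof.* Suppose that one is not. Then there are $y$ and $\Delta>0$ with $F_j(y)\le F_j(x^k)-\Delta$ for all $j,k$. Put $\pi_k=-h(x^k,s^k)$. By (2.1) and the definition of $s^k$,
$$\pi_k\ge t\Delta-\tfrac12t^2\|y-x^k\|^2\quad\text{for all }t\in[0,1].$$
Hence $\inf_k\pi_k>0$. Below, $C,C_0,C_1$ are independent of $k$. Define
$$q_k=v^k/\pi_k,\qquad \tau_k=\alpha_k\pi_k,\qquad P_k=1+\|q_k\|^2,$$
so that $x^{k+1}-x^k=\tau_kq_k$. Step 4 decreases $F_1$ by at least $\beta b\tau_k$, so $\sum\tau_k<\infty$.

For $\alpha\in[0,1]$ we have $F_j(x+\alpha v)\le F_j(x)+\alpha F_j^*(x,v)+\frac L2\alpha^2\|v\|^2$. Therefore
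$$\alpha_k\ge\min\Big\{\frac12,\frac{(1-\beta)b\pi_k}{L\|v^k\|^2}\Big\},\qquad\text{and so}\qquad C\tau_kP_k\ge1.\tag{3.1}$$
In particular, $P_k\to\infty$.

We have $q_{k+1}=\theta_kq_k+s^{k+1}/\pi_{k+1}$ with $\theta_k\in[0,1]$, and the last term is bounded. Since $h(x^{k+1},v^{k+1})<0$ and $F_j-h_{ij}$ is bounded on $\mathcal L$, we get $\nabla h_{ij}(x^{k+1})^Tq_{k+1}\le C$ for all $i,j$. Thus $\theta_k\nabla h_{ij}(x^{k+1})^Tq_k\le C_0$. When $\theta_k>0$, every term of
$$Q_k=\sum_{i,j}\big(C_0/\theta_k-\nabla h_{ij}(x^{k+1})^Tq_k\big)$$
is nonnegative, and so $(s^{k+1})^Tq_k\le Q_k$. With (3.1), this gives
$$P_{k+1}\le P_k+C(Q_k+1)\le P_k\big(1+C_1\tau_k(Q_k+1)\big).$$
Let $\Phi=\sum_{i,j}h_{ij}$. By convexity, $\tau_kQ_k\le\Phi(x^k)-\Phi(x^{k+1})+mpC_0\tau_k/\theta_k$. Consequently $\Psi_k=\log P_k+C_1\Phi(x^k)$ satisfies
$$\Psi_{k+1}\le\Psi_k+C\tau_k/\theta_k.$$

Choose $\bar\theta>0$ with $\log(3\bar\theta^2)+C_1(\max_{\mathcal L}\Phi-\min_{\mathcal L}\Phi)\le0$. If $k$ is large and $\theta_k\le\bar\theta$, then $P_{k+1}\le3\bar\theta^2P_k$, so $\Psi_{k+1}\le\Psi_k$. Thus $\Psi_{k+1}\le\Psi_k+C\tau_k/\bar\theta$ for all large $k$. Then $\Psi_k$ is bounded above, which contradicts $P_k\to\infty$. ∎

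Sufficient descent with any $b\le1$ can be enforced by resetting $\gamma_k=0$ whenever it fails.

## 4 Nonlinear conjugate gradient method for quadratic objectives

In this section $m=p=1$, $n\ge3$, and the objective is $f(x)=\frac12x^TAx$. Thus $s^k=-g_k$ with $g_k=Ax^k$, and $h(x^k,v)=g_k^Tv$.

**Definition 4.1.** Let $c>0$, $0<\varepsilon\le\frac12$ and $0<\eta<1/\sqrt n$. The class $\mathcal A(c,\varepsilon,\eta)$ consists of the matrices $A=c(I+\varepsilon D)$, where $D$ is symmetric, $\|D\|\le1$, and three eigenvalues of $D$ are pairwise at least $\eta$ apart. We use orthonormal coordinates in which $D=\operatorname{diag}(d_1,\dots,d_n)$, and put
$$\mathcal K_\eta=\{x\ne0:\ |x_i|\ge\eta\|x\|\text{ for all }i\}.$$

The class has nonempty interior among symmetric matrices, and its condition numbers are at most $(1+\varepsilon)/(1-\varepsilon)$. The proportion of the unit sphere that lies in $\mathcal K_\eta$ tends to one as $\eta\to0$.

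### 4.1 A recursion for the search direction

Write $a\wedge a'=aa'^T-a'a^T$. On skew-symmetric matrices we use the inner product $\frac12\operatorname{tr}(B^TB')$ and its norm $|\cdot|$. Then $|a\wedge a'|^2=\|a\|^2\|a'\|^2-(a^Ta')^2$. Define
$$u_k=\frac{v^k}{\|v^k\|},\qquad B_k=\frac{g_k\wedge v^k}{-g_k^Tv^k},\qquad T_k=|B_k|,\qquad \sigma_k=\alpha_k\frac{(v^k)^TAv^k}{-g_k^Tv^k}.$$
Here $T_k$ is the tangent of the angle between $v^k$ and $-g_k$, and $\sigma_k$ is the ratio of $\alpha_k$ to the exact step. Initially $r_0=1$ and $B_0=0$. For unit vectors $u$, put
$$R(u)=u^TAu,\qquad E(u)=\frac{Au\wedge u}{R(u)}=\varepsilon\,\frac{Du\wedge u}{1+\varepsilon u^TDu}.$$
Both functions are even, and $|E(u)|\le2\varepsilon$.

If $x^0\in\mathcal K_\eta$, then
$$|u_{0,i}|\ge\eta/3\quad\text{for all }i.\tag{4.1}$$
This is the only property of $x^0$ that we use. It implies that $E_*=Du_0\wedge u_0$ satisfies
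$$|E_*|^2=\sum_id_i^2u_{0,i}^2-\Big(\sum_id_iu_{0,i}^2\Big)^2=\sum_{i<j}(d_i-d_j)^2u_{0,i}^2u_{0,j}^2\in[\eta^6/81,\,1].\tag{4.2}$$

**Lemma 4.1.** *Suppose that $cr_k\ge4$ and $\gamma_{k+1}=\mu_k\gamma_{k+1}^{FR}$ with $\mu_k>0$. Then*
$$\sigma_k=\alpha_kR(u_k)\,r_k(1+T_k^2)\in(1-\beta,\ 2-2\beta].\tag{4.3}$$
*If $\sigma_k\neq1$ or $B_k+\sigma_kE(u_k)\ne0$, then $g_{k+1}\ne0$ and*
$$r_{k+1}=1+\mu_kr_k(1-\sigma_k),\qquad r_{k+1}B_{k+1}=\mu_kr_k\big(B_k+\sigma_kE(u_k)\big),\tag{4.4}$$
*the second identity holding whenever $r_{k+1}>0$. If the run is infinite, $cr_k\ge4$ for all $k$, and $T_k$ eventually grows at least geometrically, then $x^k$ converges geometrically to a noncritical point.*

*Proof.* The identity in (4.3) follows from $1+T_k^2=\|g_k\|^2\|v^k\|^2/(g_k^Tv^k)^2$. A step passes the Armijo test exactly when its ratio to the exact step is at most $2-2\beta$. As $R(u_k)r_k\ge2$, the step $1$ would fail. So $2\alpha_k$ fails in every case, and $\sigma_k>1-\beta$.

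From $g_{k+1}=g_k+\alpha_kAv^k$ we obtain
$$g_{k+1}^Tv^k=(1-\sigma_k)g_k^Tv^k,\qquad g_{k+1}\wedge v^k=-g_k^Tv^k\,\big(B_k+\sigma_kE(u_k)\big).$$
These give the claim on $g_{k+1}$, and Step 3 then gives (4.4).

Finally, $\|g_{k+1}-g_k\|\le6\|g_k\|/\sqrt{1+T_k^2}$. If $T_k$ grows geometrically, then $\log\|g_k\|$ has a finite limit and $g_k$ converges geometrically. ∎

### 4.2 Fletcher–Reeves parameter with a factor greater than one

**Theorem 4.1.** *Let $\beta\in(0,1)$ and $1<\mu<1/\max\{\beta,1-\beta\}$. Put*
$$\bar r=\frac1{1-\mu\beta},\qquad b=\min\{1,\ (1-\mu(1-\beta))\bar r\}.$$
*Fix $n\ge3$, $\eta$, and a number $c\ge4/b$ that is transcendental over $\mathbb Q(\mu)$. For all sufficiently small $\varepsilon$, all $A\in\mathcal A(c,\varepsilon,\eta)$ and all $x^0\in\mathcal K_\eta$, Algorithm 3.1 with $\gamma_k=\mu\gamma_k^{FR}$ satisfies $r_k\ge b$ and converges to a noncritical point.*

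*Proof.* By (4.3), (4.4) and induction, $b\le r_k\le\bar r$ and $r_{k+1}T_{k+1}\ge\mu(r_kT_k-4\bar r\varepsilon)$. Put $\Gamma=8\mu\bar r/(\mu-1)$. Once $r_kT_k\ge\Gamma\varepsilon$, the run never stops, and $r_kT_k$ grows by a factor of at least $(1+\mu)/2$ per iteration. By Lemma 4.1, it suffices to reach this threshold.

Fix an integer $N$ with $Nb(1-\beta)\eta^3/9>\Gamma$, and consider any sequence of instances with $\varepsilon\to0$. For $k\le N$ we have $T_k=O(\varepsilon)$. By (4.3), only finitely many step sequences $\alpha_0,\dots,\alpha_{N-1}$ can occur, so we may assume that this sequence is the same for all instances.

Inductively, for $k<N$, the limit of $r_k$ is a polynomial in $c$ over $\mathbb Q(\mu)$. The limit of $\sigma_k$ is $\alpha_kc\lim r_k$, which is such a polynomial with no constant term. It therefore differs from $1$. Since $g_{k+1}=(1-\sigma_k)g_k+o(\|g_k\|)$, the run continues and $u_{k+1}=\pm u_0+o(1)$. Now (4.4) gives
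$$r_NB_N=\varepsilon\sum_{k<N}\mu^{N-k}r_k\sigma_k\big(E_*+o(1)\big).$$
By (4.2), $r_NT_N\ge\Gamma\varepsilon$ for small $\varepsilon$. ∎

### 4.3 Conjugate descent parameter

For the rest of Section 4, assume (4.1) and
$$\gamma_k=\gamma_k^{CD},\qquad 0<\beta\le\tfrac1{50},\qquad c=3\cdot2^{N_0}\ge2/\beta\quad(N_0\text{ an integer}).$$
Constants $C$ depend only on $\beta,\eta,n$, and $\varepsilon$ is sufficiently small in terms of these. Terms $o(1)$ refer to $\varepsilon\to0$ and are uniform in $D$ and $u_0$.

Now $\mu_kr_k=1$. By induction, Lemma 4.1 applies throughout the run and gives
$$r_{k+1}=2-\sigma_k\in[2\beta,1+\beta),\qquad r_{k+1}B_{k+1}=B_k+\sigma_kE(u_k).\tag{4.5}$$
So sufficient descent holds with $b=2\beta$. We often use $\sigma_kr_{k+1}=\sigma_k(2-\sigma_k)\le1$.

Up to a small error, (4.5) says that an overshoot enlarges $T_k$ and an undershoot reduces it. We shall show that slow growth of $T_k$ forces the step size to change rarely, and that very few starting points produce such step sequences. The tools are an invariant cone and a count of itineraries, which are standard in hyperbolic dynamics (Katok and Hasselblatt, 1995).

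#### 4.3.1 The first iterations

Put $\varrho=7/8$ and $k_1=\lfloor\log(1/\varepsilon)/\log(7/2)\rfloor$. Let $k_2$ be the first index with $T_k>1/10$.

**Lemma 4.2.** *The run reaches $k_2$, and $k_1<k_2\le C\log(1/\varepsilon)$. Moreover:*

*(a) For each fixed $k$, we have $\sigma_k=\frac32+o(1)$, $u_k=(-1)^ku_0+o(1)$ and $B_k/\varepsilon=3(2^k-1)E_*+o(1)$.*

*(b) For $1\le j\le k\le k_2$, we have $\varepsilon\le C\varrho^kT_k$ and $T_j\le C\varrho^{k-j}T_k$. For $1\le k<k_2$,*
$$\tfrac12\le r_{k+1}T_{k+1}/T_k\le2.\tag{4.6}$$

*(c) We have $r_k\le\frac34$ for $1\le k\le k_1$, and $\varepsilon\le C\varrho^kT_k^2$ for $k_1\le k\le k_2$.*

*Proof.* (a) Inductively, $T_k=o(1)$ and $r_k$ tends to $1$ or $\frac12$. The only element of $3\cdot2^{\mathbb Z}$ in $[1-\beta,2-2\beta]$ is $\frac32$, so (4.3) gives $\sigma_k=\frac32+o(1)$. Then $g_{k+1}=-\frac12g_k+o(\|g_k\|)$, and (4.5) completes the induction.

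(b) For $k<k_2$, (4.3) shows that $\sigma_k/r_k$ is an element of $3\cdot2^{\mathbb Z}$ times a factor in $[0.98,1.02]$. Also $\sigma_k/r_k\ge(1-\beta)/(1+\beta)>0.96$. Hence $\sigma_k/r_k\ge1.47$, and
$$r_kr_{k+1}\le r_k/\sigma_k<\varrho^2.$$
So the products $\Pi_k=r_0r_1\cdots r_k$ satisfy $\Pi_k\le C\varrho^{k-j}\Pi_j$ for $j\le k\le k_2$. By (4.5),
$$\Pi_kB_k=\sum_{i<k}\sigma_i\Pi_iE(u_i)=\varepsilon\big(3(1-2^{-k})E_*+o(1)\big).\tag{4.7}$$
The last equality is uniform in $k\le k_2$: part (a) handles any fixed number of terms, and the $i$th term is at most $C\varepsilon\varrho^i$. The sum is nonzero for $k\ge1$, so the run does not stop. Also $T_k$ lies between two constant multiples of $\varepsilon/\Pi_k$. This proves (b) and the upper bound on $k_2$.

(c) Suppose that $k\le k_1$ and $\sum_{1\le i\le k}|r_i-\frac12|\le\frac1{100}$. For $1\le i\le k$, (4.7) shows that $T_i$ is comparable to $2^i\varepsilon=o(1)$. By (4.3), $\sigma_i=3r_i(1+O(\varepsilon+T_i^2))$, so
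$$|r_{i+1}-\tfrac12|\le3|r_i-\tfrac12|+C(\varepsilon+4^i\varepsilon^2).$$
Since $|r_1-\frac12|\le C\varepsilon$ and $(4/3)^{k_1}\varepsilon\le1$, we get $|r_{i+1}-\frac12|\le C3^i\varepsilon$. As $3^{k_1}\varepsilon=o(1)$, the supposition persists up to $k_1$. Thus $k_1<k_2$ and
$$\varepsilon/T_{k_1}^2\le C/(4^{k_1}\varepsilon)\le C\varrho^{k_1}.$$
Part (b) extends this bound to $k_1\le k\le k_2$. ∎

#### 4.3.2 Changes of the step size

**Lemma 4.3.** *The run is infinite. For every $k\ge k_2$, we have $T_k\ge\sqrt\beta/8$, (4.6) holds, and $1/C\le\alpha_{k+1}/\alpha_k\le C$. Furthermore,*
$$\#\{i:\ k_2\le i<k,\ \alpha_{i+1}\ne\alpha_i\}\le C\log(2+T_k).\tag{4.8}$$

*Proof.* Put $S_k=r_kT_k^2$ and $V_k=c(1+S_k)$. Suppose that $S_k\ge\beta/50$, as is true for $k=k_2$. Then $T_k\ge\sqrt\beta/8$. By (4.5), the run continues and (4.6) holds. By (4.3) and (4.5),
$$\frac{S_{k+1}}{S_k}=\frac{1+O(\varepsilon)}{r_kr_{k+1}},\qquad \alpha_kV_k=(1+O(\varepsilon))\,\sigma_k\,\frac{1+r_kT_k^2}{r_k(1+T_k^2)}.$$
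The last fraction lies between $1$ and $1/r_k$, hence in $[1/(1+\beta),(1+\beta)/r_k]$. Since $1-\beta<\sigma_k\le1/r_{k+1}$ and $\beta\le1/50$, we get
$$0.96\le\frac{S_{k+1}}{S_k}\le C,\qquad 0.96\le\alpha_kV_k\le1.03\,\frac{S_{k+1}}{S_k}.\tag{4.9}$$

Let $N$ be an integer. If $V_k<1.92\cdot2^N$, then (4.9) forces $\alpha_k\ge2^{-N}$, because $\alpha_k$ is a power of two. Therefore
$$1.05\cdot2^N<V_k<1.92\cdot2^N\quad\Longrightarrow\quad S_{k+1}\ge1.01\,S_k.\tag{4.10}$$
If $S_k<0.28$, this applies with $N=N_0+1$. Otherwise $S_{k+1}\ge0.96\cdot0.28$. So $S_k\ge\beta/50$ for all $k\ge k_2$, and (4.9) gives the bound on $\alpha_{k+1}/\alpha_k$.

Call $W_N=[0.92\cdot2^N,\,1.05\cdot2^N]$, for $N\ge N_0+2$, a *window*. Call the complementary intervals in $[c,\infty)$ *gaps*. By (4.10), $V_k$ can decrease only from an interval $[0.96\cdot2^N,1.05\cdot2^N]$. By (4.9) it then stays in $W_N$, because $0.96^2>0.92$. Thus $V_k$ visits the gaps and windows in increasing order and never returns to one that it has left. Up to time $k$, it meets at most $C\log(2+T_k)$ of them.

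Within a gap, $S_k$ varies by a bounded factor. By (4.10), each gap therefore accounts for at most $C$ indices.

If $V_i$ and $V_{i+1}$ both lie in $W_N$, then $c\le\frac34\cdot2^N$ gives
$$\frac{S_{i+1}}{S_i}\le\frac{1.05-0.75}{0.92-0.75}<1.77.$$
By (4.9), $\frac12<2^N\alpha_i<1.03\cdot1.77/0.92<2$, and so $\alpha_i=2^{-N}$. Each window therefore accounts for at most two changes. This proves (4.8). ∎

#### 4.3.3 Dependence on the starting point

Scaling $x^0$ scales the whole run, so we may take $g_0=-u_0$. Using the three separated eigenvalues, choose $\ell\in\mathbb R^n$ with $\|\ell\|\le C$ and
$$\sum_i\ell_i=\sum_id_i\ell_i=0,\qquad\sum_id_i^2\ell_i=1.$$
We move $u_0$ along the curve
$$u_{0,i}(t)^2=u_{0,i}(0)^2+t\ell_i,\tag{4.11}$$
keeping the signs of its coordinates. The parameter $t$ ranges over the compact interval $\mathcal I$ on which (4.1) holds.

A dot denotes the derivative in $t$ *with all step sizes held fixed*. By (4.2),
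$$\|\dot u_0\|\le C,\qquad u_0^TD\dot u_0=0,\qquad a_*:=\frac{d}{dt}\log|E_*|=\frac1{2|E_*|^2}\in[\tfrac12,C].$$
For $k\ge1$, define
$$J_k=\frac{B_k}{T_k},\quad \nu_k=\frac{2T_k^2}{1+T_k^2},\quad a_k=\frac{\dot T_k}{T_k},\quad \psi_k=-\frac{\dot r_k}{\nu_kr_k},\quad \xi_k=a_k-\psi_k.$$
Put $z_k=(\psi_k,\xi_k)^T$ and $Y_k=\|z_k\|_1+|\dot J_k|$. Differentiating (4.3) gives
$$\frac{\dot\sigma_k}{\sigma_k}=\nu_k\xi_k+e_k,\qquad e_k=\frac{2\varepsilon\,u_k^TD\dot u_k}{1+\varepsilon u_k^TDu_k}.\tag{4.12}$$
In these coordinates, the linearized recursion is close to multiplication by
$$M_k=\begin{pmatrix}0&K_k+H_k\\ 1&1-K_k+H_k\end{pmatrix},\qquad K_k=\frac{\sigma_kr_{k+1}}{1+T_k^2}\in[0,1],\qquad H_k=\frac{\sigma_k\nu_k}{2r_{k+1}}.$$
This matrix is *nonnegative*, and its column sums are $1$ and $1+2H_k$. Also $0.48\,\nu_k\le H_k\le\nu_k/(2\beta)$.

**Lemma 4.4.** *For every $k\ge1$,*
$$\|z_{k+1}-M_kz_k\|_1+|\dot J_{k+1}-\dot J_k|\le C\Big(\frac{\varepsilon}{T_k}\big(Y_k+\|\dot u_k\|\big)+\frac{|e_k|}{\nu_k}\Big),\tag{4.13}$$
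$$\|\dot u_k\|\le\|\dot u_{k-1}\|+CY_k.\tag{4.14}$$
*For $1\le k\le k_1$, we also have*
$$\|u_k+u_{k-1}\|\le CT_k,\qquad\|\dot u_k+\dot u_{k-1}\|\le CT_k\big(Y_k+\|\dot u_{k-1}\|\big).\tag{4.15}$$

*Proof.* Let $\mathcal E$ be the expression in large parentheses in (4.13), and put $\tilde B=r_{k+1}B_{k+1}$. By (4.5) and (4.12),
$$|\tilde B-B_k|\le C\varepsilon,\qquad|\dot{\tilde B}-\dot B_k|\le C\varepsilon(Y_k+\|\dot u_k\|).$$
There are orthogonal decompositions
$$\frac{\dot B_k}{T_k}=a_kJ_k+\dot J_k,\qquad \frac{\dot{\tilde B}}{|\tilde B|}=(a_{k+1}-\nu_{k+1}\psi_{k+1})J_{k+1}+\dot J_{k+1}.$$
By (4.6), their left sides differ by $O(\mathcal E)$, and $|J_{k+1}-J_k|\le C\varepsilon/T_k$. Hence
$$\dot J_{k+1}=\dot J_k+O(\mathcal E),\qquad a_{k+1}=a_k+\nu_{k+1}\psi_{k+1}+O(\mathcal E).$$
Next, $\nu_{k+1}\psi_{k+1}=\dot\sigma_k/r_{k+1}=2H_k\xi_k+O(|e_k|)$. By (4.6), $\nu_{k+1}\ge\nu_k/C$ and
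$$\frac{2H_k}{\nu_{k+1}}=H_k+\frac{H_k}{T_{k+1}^2}=H_k+K_k\frac{T_k^2}{|\tilde B|^2}=H_k+K_k+O(\varepsilon/T_k).$$
Thus $\psi_{k+1}=(K_k+H_k)\xi_k+O(\mathcal E)$ and $a_{k+1}=a_k+2H_k\xi_k+O(\mathcal E)$. This proves (4.13).

For the other bounds, identify the plane spanned by $g_k$ and $v^k$ with $\mathbb C$, so that $-g_k=1$ and $J_k$ acts as multiplication by $\mathrm i$. Then $v^k=r_k(1+\mathrm iT_k)$ and $\gamma_kv^{k-1}=v^k-1$. So
$$u_k=\exp(\chi_kJ_k)u_{k-1},\qquad\chi_k=\arg(1+\mathrm iT_k)-\arg(\zeta_k+\mathrm iT_k),\qquad \zeta_k=1-1/r_k,$$
with arguments in $(0,\pi)$. Differentiation gives
$$\dot\chi_k=\frac{T_ka_k}{1+T_k^2}-\frac{T_k(\zeta_ka_k+\nu_k\psi_k/r_k)}{\zeta_k^2+T_k^2}.$$
Since $\nu_k\le T_k$, we have $|\dot\chi_k|\le C\|z_k\|_1$. For skew-symmetric $X$, the matrix $e^X$ is orthogonal and $\|\frac d{dt}e^X\|\le\|\dot X\|$. This proves (4.14).

For $k\le k_1$ we have $\zeta_k\le-\frac13$. Then $|\chi_k+\pi|\le4T_k$ and $|\dot\chi_k|\le CT_k\|z_k\|_1$. Applying the same facts to $-u_k=\exp((\chi_k+\pi)J_k)u_{k-1}$ proves (4.15). ∎

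**Lemma 4.5.** *There is $\Lambda>1$, depending only on $\beta$, such that*
$$\dot\sigma_k/\sigma_k\ge\Lambda^{k-k_2}/C\quad\text{for all }t\in\mathcal I\text{ and all }k\ge k_2+2.$$

*Proof. Step 1: bounds up to $k_2$.* Put $\bar Y_k=1+\max_{1\le i\le k}Y_i$. Since $\dot\sigma_0=0$, we have $\psi_1=0$, $a_1=a_*$ and $\bar Y_1\le C$. By (4.14), $\|\dot u_k\|\le Ck\bar Y_k$.

For $k\le k_1$, summing (4.15) and using Lemma 4.2(b) gives
$$\|u_k-(-1)^ku_0\|+\|\dot u_k-(-1)^k\dot u_0\|\le CkT_k\bar Y_k.\tag{4.16}$$
Since $u_0^TD\dot u_0=0$, it follows that $|e_k|\le C\varepsilon kT_k\bar Y_k$. For $k_1<k<k_2$, we use $|e_k|\le C\varepsilon k\bar Y_k$ instead. In both cases, Lemma 4.2(b),(c) bounds the right side of (4.13) by $Ck\varrho^k\bar Y_k$. Hence
$$\bar Y_{k+1}\le(1+CT_k^2+Ck\varrho^k)\bar Y_k\qquad(1\le k<k_2).$$
By Lemma 4.2(b), $\sum_{k<k_2}T_k^2\le C$. Therefore
$$\bar Y_{k_2}\le C,\qquad\|\dot u_{k_2}\|\le C\log(1/\varepsilon),\qquad\|z_{k+1}-M_kz_k\|_1\le Ck\varrho^k\quad(1\le k<k_2).\tag{4.17}$$

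*Step 2: $z_{k_2}$ is nearly nonnegative.* For fixed $k$, (4.12), (4.16) and (4.17) give $\dot\sigma_k=o(1)$ and $\dot u_k=(-1)^k\dot u_0+o(1)$. Differentiating (4.5), we obtain $\dot B_k/\varepsilon=3(2^k-1)\dot E_*+o(1)$, and so $a_k=a_*+o(1)$. Also $K_k=\frac34+o(1)$ and $H_k=o(1)$. Thus
$$\psi_{k+1}=\tfrac34(a_*-\psi_k)+O(k\varrho^k)+o(1).$$
The map $\psi\mapsto\frac34(a_*-\psi)$ is a contraction with fixed point $\frac37a_*$. So, for any sufficiently large fixed $k_0$ and then small $\varepsilon$, the vector $z_{k_0}$ is nonnegative and $\|z_{k_0}\|_1\ge\frac14$.

Products of consecutive matrices $M_k$ with $k<k_2$ have bounded norm. Hence (4.17) gives
$$z_{k_2}=z^++O\Big(\sum_{k\ge k_0}k\varrho^k\Big),\qquad z^+=M_{k_2-1}\cdots M_{k_0}z_{k_0}\ge0,\qquad\|z^+\|_1\ge\tfrac14.\tag{4.18}$$

*Step 3: an invariant cone.* For $k\ge k_2$, Lemma 4.3 gives $H_*\le H_k\le1/\beta$, where $H_*\in(0,1]$ depends only on $\beta$. It also bounds the right side of (4.13) by $C\varepsilon(Y_k+\|\dot u_k\|)$. Put
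$$\vartheta=\frac{H_*}{2+4/\beta},\qquad\Lambda=1+H_*\vartheta.$$
Let $(\psi,\xi)^T\ge0$ have image $(\psi',\xi')^T$ under $M_k$, and write $a=\psi+\xi$ and $a'=\psi'+\xi'$. Then
$$\psi'\ge H_*\xi,\qquad \xi'\ge H_*a\ge2\vartheta a',\qquad a'\ge a+2H_*\xi.\tag{4.19}$$
Consider the conditions
$$\psi_k\ge0,\qquad\xi_k\ge\vartheta a_k>0,\qquad|\dot J_k|\le\varepsilon^{-1/4}a_k,\qquad\|\dot u_k\|\le\varepsilon^{-1/2}a_k.\tag{4.20}$$

By two applications of (4.19), the vector $M_{k_2+1}M_{k_2}z^+$ satisfies the first two conditions with a margin depending only on $\beta$. Choose $k_0$ large and then $\varepsilon$ small. By (4.13), (4.14), (4.17) and (4.18), all of (4.20) holds at $k=k_2+2$, with $a_k\ge\frac18$.

Suppose that (4.20) holds at some $k\ge k_2+2$. The right side of (4.13) is then at most $C\varepsilon^{1/2}a_k$. By (4.19), the first two conditions hold at $k+1$, and $\Lambda a_k\le a_{k+1}\le Ca_k$. Moreover,
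$$|\dot J_{k+1}|\le(\varepsilon^{-1/4}+C\varepsilon^{1/2})a_k,\qquad\|\dot u_{k+1}\|\le(\varepsilon^{-1/2}+C\varepsilon^{-1/4})a_k.$$
Since $\Lambda>1$, the last two conditions also hold at $k+1$. Finally, (4.12) and (4.20) give $\dot\sigma_k/\sigma_k\ge(\vartheta\nu_k-C\varepsilon^{1/2})a_k\ge a_k/C$. ∎

### 4.4 Nonconvergence analysis of the conjugate descent method

**Theorem 4.2.** *Let $0<\beta\le1/50$, $n\ge3$ and $0<\eta<1/\sqrt n$, and let $c=3\cdot2^{N_0}\ge2/\beta$ with $N_0$ an integer. There is $\varepsilon_0>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$, every $A\in\mathcal A(c,\varepsilon,\eta)$ and Lebesgue almost every $x^0\in\mathcal K_\eta$, Algorithm 3.1 with $\gamma_k=\gamma_k^{CD}$, applied to $\frac12x^TAx$, converges geometrically to a noncritical point. Every direction satisfies sufficient descent with $b=2\beta$.*

*Proof.* Fix a curve (4.11). By Lemma 4.2, there is an integer $k_*$ with $k_*\ge k_2+2$ for all $t\in\mathcal I$. The set of $t$ that produce prescribed steps $\alpha_0,\dots,\alpha_{k_*-1}$ is semialgebraic. So $\mathcal I$ is a countable union of points and intervals on which these steps are constant. Let $\mathcal I'$ be one such interval.

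A *cylinder of order $k$* is the set of $t\in\mathcal I'$ that produce prescribed steps $\alpha_{k_*},\dots,\alpha_k$. The only cylinder of order $k_*-1$ is $\mathcal I'$. We claim that every cylinder of order $k\ge k_*$ is an interval of length at most $C\Lambda^{k_*-k}$.

Indeed, a cylinder of order $k-1$ is an interval by induction. On it,
$$\sigma_k/\alpha_k=R(u_k)r_k(1+T_k^2)$$
is a smooth function of $t$. By Lemma 4.5, its logarithmic derivative is at least $\Lambda^{k-k_*}/C$. By (4.3), $\alpha_k=2^{-N}$ exactly when this function lies in $2^N(1-\beta,\,2-2\beta]$. The claim follows.

Let $\delta>0$, and suppose that $T_k\le e^{\delta k}$. By Lemma 4.3, the sequence $\alpha_{k_*-1},\dots,\alpha_k$ has at most $C(2+\delta k)$ changes, and each change has at most $C$ possible ratios. So the number of cylinders of order $k$ that meet $\{t:T_k\le e^{\delta k}\}$ is at most
$$\sum_{j\le C(2+\delta k)}\binom kjC^j.$$
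The exponential growth rate of this sum tends to zero with $\delta$. Fix $\delta$, independently of the curve, so that the sum is at most $\Lambda^{k/2}$ for large $k$. Then
$$\operatorname{meas}\{t\in\mathcal I':T_k\le e^{\delta k}\}\le C\Lambda^{k_*-k/2}.$$
By the Borel–Cantelli lemma, almost every $t\in\mathcal I$ satisfies $T_k>e^{\delta k}$ for all large $k$.

The set of $u_0$ satisfying (4.1) for which this growth fails is a Borel set. The map $u\mapsto(u_1^2,\dots,u_n^2)$ is a diffeomorphism from each open orthant of the sphere onto the open simplex, and it takes the curves (4.11) to parallel segments. By Fubini's theorem, the exceptional set is null. Hence $T_k$ eventually grows geometrically for almost every $x^0\in\mathcal K_\eta$. Lemma 4.1 and (4.5) complete the proof. ∎

**Remark 4.1.** Some restriction on $\beta$ is necessary. If $\beta\ge\frac12$, then on any strongly convex quadratic $\sigma_k\le1$ and $r_k\ge1$. So $\gamma_k^{CD}\le\gamma_k^{FR}$, and Theorem 3.1 gives convergence to the minimizer.

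**Remark 4.2.** A failing run has $\inf_k\|g_k\|>0$, and this infimum scales with $x^0$. Any fixed positive stopping tolerance is therefore never reached from a sufficiently large multiple of $x^0$.

## 5 Test problems with several objectives and scenarios

**Theorem 5.1.** *Let $\tilde h_{ij}(y)$ define a convex UMOP with any numbers of objectives and scenarios, and let $y^0$ be a critical point of its counterpart. Put*
$$h_{ij}(x,y)=\tfrac12x^TAx+\tilde h_{ij}(y).$$
*With the parameter $\mu\gamma_k^{FR}$ or $\gamma_k^{CD}$, Algorithm 3.1 started at $(x^0,y^0)$ generates $(x^k,y^0)$, where $x^k$ is the corresponding run for $\frac12x^TAx$. In particular, every failing run of Theorems 4.1 and 4.2 gives a run that satisfies sufficient descent and converges to a noncritical point.*

*Proof.* We have $F_j^*((x,y),(v,v'))=x^TAv+\tilde F_j^*(y,v')$. So the direction subproblem separates, and $s(x,y^0)=(-Ax,0)$. For $v'=0$, every $F_j^*$ equals $x^TAv$. By induction, the parameters and the Armijo tests coincide with those of the scalar run. If $x^k\to\bar x\ne0$, then $(0,y^0)$ is strictly better than $(\bar x,y^0)$ in every objective and every scenario. ∎

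**Example 5.1.** Take test problem TP1 from the appendix of Kumar et al. (2025):
$$U=\{-1,3\},\qquad\tilde h_1(y,\omega)=(y-\omega)^2,\qquad\tilde h_2(y,\omega)=y^2+\omega y.$$
Here $\tilde F_1$ decreases on $(-\infty,1]$ and $\tilde F_2$ increases on $[0,\infty)$, so every $y^0\in[0,1]$ is critical. Let $\beta$ and $A$ be as in Theorem 4.2, with $n=3$. We obtain a UMOP in four variables, with two objectives and two scenarios, whose data are strongly convex quadratics. The conjugate descent method fails on it from almost every point of $\mathcal K_\eta\times[0,1]$.

## 6 Conclusion

For smooth convex scenarios, a bounded level set and sufficient descent, the Fletcher–Reeves factor in the method of Kumar et al. can be raised to one and no further. Their convergence assertion is false for the conjugate descent parameter. When $\beta\le1/50$, it fails from most starting points on an open set of very well conditioned quadratics, so choosing the starting point at random does not repair it.

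Our proof needs Hessians near the multiples $3\cdot2^{N_0}I$, and it gives no explicit value of $\varepsilon_0$. Open questions are whether failure is typical for general Hessians, and where in $[1/50,1/2]$ it ceases to occur. The other three parameters of Kumar et al. are not treated here.

## References

Al-Baali, M. (1985). Descent property and global convergence of the Fletcher–Reeves method with inexact line search. *IMA J. Numer. Anal.* 5, 121–124.

Ben-Tal, A., El Ghaoui, L., and Nemirovski, A. (2009). *Robust Optimization*. Princeton University Press.

Dai, Y.-H., and Yuan, Y. (1996). Convergence properties of the conjugate descent method. *Advances in Mathematics (China)* 25, 552–562.

Ehrgott, M., Ide, J., and Schöbel, A. (2014). Minmax robustness for multi-objective optimization problems. *European J. Oper. Res.* 239, 17–31.

Fletcher, R. (1987). *Practical Methods of Optimization*, 2nd ed. Wiley.

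Fletcher, R., and Reeves, C. M. (1964). Function minimization by conjugate gradients. *Comput. J.* 7, 149–154.

Fliege, J., and Svaiter, B. F. (2000). Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51, 479–494.

Gilbert, J. C., and Nocedal, J. (1992). Global convergence properties of conjugate gradient methods for optimization. *SIAM J. Optim.* 2, 21–42.

Katok, A., and Hasselblatt, B. (1995). *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press.

Kumar, S., Mahato, N. K., and Ghosh, D. (2025). Solution of uncertain multiobjective optimization problems by using nonlinear conjugate gradient method. arXiv:2503.00311.

Lucambio Pérez, L. R., and Prudente, L. F. (2018). Nonlinear conjugate gradient methods for vector optimization. *SIAM J. Optim.* 28, 2690–2720.

Lucambio Pérez, L. R., and Prudente, L. F. (2026). On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617.

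Powell, M. J. D. (1977). Restart procedures for the conjugate gradient method. *Math. Program.* 12, 241–254.

*Wolfe-type non-linear conjugate gradient methods for robust multiobjective optimization* (2026). arXiv:2612.08675.
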